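\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the optimality of Bahadur's rate for associated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independence, the remainder in the Bahadur representation of a sample quantile has exact order $n^{-3/4}$. We determine when this order is also a lower bound for stationary associated sequences with covariances $O(k^{-b})$. It is one if $b\geq 4$. For every $b<4$ we construct an associated sequence whose remainder is almost surely smaller by a power of $n$. With summable covariances, the remainder can be $O(n^{-1+\eps})$ for any given $\eps>0$.
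\end{abstract}

\section{Introduction}

Consider a strictly stationary associated sequence $(X_n)_{n\geq1}$ with marginal distribution function $F$ and density $f$. Fix $0<p<1$ and let $\xi_p$ be the $p$th quantile of $F$. Write $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$ and $E_n$ for that of the uniform variables $U_i=F(X_i)$, $i\leq n$. The sample quantile is $\xi_{n,p}=\inf\{x:F_n(x)\geq p\}$, and its Bahadur remainder is
\[
R_n=\xi_{n,p}-\xi_p-\frac{p-F_n(\xi_p)}{f(\xi_p)}.
\]

For independent observations, Bahadur \cite{bahadur} bounded $R_n$ by $n^{-3/4}$ up to logarithms. Kiefer \cite{kiefer} found the exact almost sure rate and the limit law of $n^{3/4}R_n$. Upper bounds for mixing sequences are due to Sen \cite{sen}, Yoshihara \cite{yoshihara} and Wendler \cite{wendler}, among others. Wu \cite{wu} and Kulik \cite{kulik} recovered the exact rates of the independent case for short-memory linear processes. Under association, the empirical process was studied by Shao and Yu \cite{shao}, Louhichi \cite{louhichi} and Demichev \cite{demichev1,demichev2}. The work closest to ours is that of Douge \cite{douge}. For covariances $O(k^{-b})$ with $b>(5+\sqrt{17})/2$, it gives the almost sure rate $n^{-1/2-\beta_b/4}$ up to logarithms, where $\beta_b=(b-3)/(b-1)<1$. It notes that this rate approaches $n^{-3/4}$, which it calls the optimal bound.

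We ask whether $n^{-3/4}$ really is the best that an associated sequence can do. One might expect so, because association can only increase the variance of $F_n(x)$. However, $R_n$ is governed by the number of observations in a short interval, which is not a monotone function of the data. We show that the answer depends on $b$: the rate $n^{-3/4}$ is a lower bound for the whole class if and only if $b\geq4$. We know of no earlier lower bound for $R_n$ under association and covariance decay alone, and of no earlier associated sequence that beats the independent rate. Small remainders are easy to obtain from low-discrepancy sequences, and our examples use that of van der Corput \cite{corput}. The difficulty is to place such a pattern inside a sequence that is both stationary and associated.

Following Esary, Proschan and Walkup \cite{esary}, a family of random variables is called associated if $\Cov(f_1,f_2)\geq0$ for all bounded, coordinatewise nondecreasing functions $f_1,f_2$ of finitely many of its members. We refer to \cite{bulinski} for the general theory. The known results that we use are collected in the Appendix.

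\section{Main results}

We work with the following conditions, which are those of \cite{douge}.
\begin{enumerate}
\item[(A.1)] $f$ is bounded, $f(\xi_p)>0$, and $f$ has a bounded derivative near $\xi_p$.
\item[(A.2)] $EX_1^2<\infty$ and, for some constant $b_0$, $\Cov(X_1,X_{k+1})\leq b_0k^{-b}$ for all $k\geq1$.
\end{enumerate}
The letters $c$ and $C$ stand for positive constants that may vary from line to line. We write $R_n=O_{a.s.}(r_n)$ if $\sup_n|R_n|/r_n<\infty$ almost surely.

\begin{theorem}\label{thm1}
If (A.1) and (A.2) hold with $b\geq4$, then
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ P\big(|R_n|\leq\eps n^{-3/4}\big)=0.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let $2\leq b<4$ and $1<\beta<(\sqrt{1+6b}-1)/b$. For each $p\in(0,1)$ there is a strictly stationary associated sequence, with uniform marginal on $[0,1]$, which satisfies (A.2) and
\begin{equation}\label{rate}
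R_n=O_{a.s.}\big(n^{-\frac12-\frac{\beta}{4}}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm3}
The conclusion of Theorem \ref{thm2} also holds for $1<b<2$ and $1<\beta<2/b$. In particular, for each $\eps>0$ there is such a sequence with summable covariances and $R_n=O_{a.s.}(n^{-1+\eps})$.
\end{theorem}

\begin{remark}
We have $(\sqrt{1+6b}-1)/b>1$ exactly when $b<4$. Hence (A.1) and (A.2) exclude $R_n=o_P(n^{-3/4})$ if and only if $b\geq4$. They do so, in particular, on the whole range of $b$ treated in \cite{douge}. We do not claim that the exponent in \eqref{rate} is the best possible for a given $b<4$.
\end{remark}

\begin{remark}
The limiting exponent $1$ in Theorem \ref{thm3} cannot be improved. Take a uniform marginal and any $b>0$. For infinitely many $n$ we have $\lceil(n+1)p\rceil=\lceil np\rceil$. For these $n$, the event $\{X_{n+1}>\max(p,\xi_{n,p})\}$ has probability tending to $1-p$, and on it $R_n-R_{n+1}=F_n(p)/(n+1)$. Thus $R_n$ is not $o_P(1/n)$.
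\end{remark}

\begin{remark}
The gain concerns the remainder only. In our examples the indicators $\1_{\{X_i\leq p\}}$ have summable covariances, by \eqref{stagecov} below. So $\sqrt n(\xi_{n,p}-p)$ is asymptotically normal with variance at least $p(1-p)$.
\end{remark}

\section{Proofs of main results}

Four lemmas prepare the proof of Theorem \ref{thm1}. Until the end of that proof we assume (A.1), and (A.2) with $b=4$. For real $s,t$ put
\[
H_k(s,t)=\Cov\big(\1_{\{U_1\leq s\}},\1_{\{U_{k+1}\leq t\}}\big)\geq0,\qquad\theta_k=\sup_{s,t}H_k(s,t).
\]
By Hoeffding's identity and Lemma \ref{A2}, $\iint H_k=\Cov(U_1,U_{k+1})\leq Ck^{-4}$. Part (i) of the first lemma is a form of Demichev's estimate \cite{demichev1}. We include a short proof.

\begin{lemma}\label{lem1}
(i) $\theta_k\leq Ck^{-2}\log(k+1)$.

(ii) For every interval $\W$ and real $z$, $\int_\W H_k(t,t+z)\,dt\leq C|\W|^{1/3}k^{-8/3}$.
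\end{lemma}

\noindent\textbf{Proof.} (i) Let $s,t\in[0,1]$ and $\Psi(x,y)=1-\exp\{-k^2(s-x)_+(y-t)_+\}$. Then $\Psi\leq\1_{\{x\leq s,\,y>t\}}$. Moreover $\Psi(x,y)=\iint\gamma(x',y')\1_{\{x\leq x',\,y>y'\}}\,dx'dy'$ for a function $\gamma$ supported in $\{x'<s,\,y'>t\}$ with $|\gamma|\leq k^2$. Comparison with an independent pair gives
\[
s(1-t)-H_k(s,t)\geq E\Psi(U_1,U_{k+1})\geq s(1-t)-\int_0^1\!\!\int_0^1e^{-k^2xy}\,dx\,dy-k^2\iint H_k.
\]
The first integral is at most $k^{-2}(1+2\log k)$, which proves (i).

(ii) The inequality $P(s-x<U_1\leq s,\ t<U_{k+1}\leq t+x)\geq0$ implies
\[
H_k(s,t)\leq H_k(s-x,t)+H_k(s,t+x)+x^2.
\]
Averaging over $0<x<a$, we bound the integral in (ii) by $Ck^{-4}/a+|\W|a^2$. Take $a^3=k^{-4}/|\W|$. \qed

\medskip
For an interval $I=(s,t]\subset[0,1]$ define
\[
A_\ell=\sum_{i=1}^\ell\big(\1_{\{U_i\leq p\}}-p\big),\qquad S_\ell=\sum_{i=1}^\ell\1_{\{U_i\in I\}},\qquad\chi_\ell(u,v)=Ee^{\ii uA_\ell+\ii vS_\ell}.
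\]
By Lemmas \ref{lem1}, \ref{A3} and \ref{A4}, $\|A_\ell\|_3\leq C\sqrt\ell$ and $A_\ell/\sqrt\ell$ has a nondegenerate normal limit. Apply Lemma \ref{A2} to the associated indicators $\1_{\{U_i>x\}}$, $x\in\{p,s,t\}$. Since $\sum_{k\leq n}k\theta_k\leq C\log^2n$, we get
\begin{equation}\label{split}
|\chi_{j+\ell}(u,v)-\chi_j(u,v)\chi_\ell(u,v)|\leq C(|u|+|v|)^2\log^2n,\qquad j+\ell\leq n.
\end{equation}
This is the blocking argument of Newman \cite{newman}. Iterating it gives, for $\ell\leq n$,
\begin{equation}\label{iterate}
|\chi_n(u,v)|\leq|\chi_\ell(u,v)|^{\lfloor n/\ell\rfloor}+\frac{C(|u|+|v|)^2\log^2n}{1-|\chi_\ell(u,v)|}.
\end{equation}

\begin{lemma}\label{lem2}
If $|I|\leq h\leq1/2$, then for all $\ell\geq1$ and all real $v$,
\[
\Var S_\ell\leq C\ell h^{0.53},\qquad\big|\Cov(A_\ell,e^{\ii vS_\ell})\big|\leq C|v|(\ell+h^{-1})h^{0.53}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\Sigma$ be a sum of $\1_{\{U_i\leq x\}}-x$ over at most $g$ consecutive indices. Given $a>0$, enclose $\1_{\{\cdot\leq x\}}$ between two monotone $(g/a)$-Lipschitz functions $\phi$ whose means are within $a/(2g)$ of $x$. The variables $(a/g)(\phi(U_i)-E\phi(U_i))$ are associated, are bounded by $1$, and have covariances at most $Ck^{-4}$. Lemma \ref{A3} with $r=8$ and Markov's inequality give $P(|\Sigma|>a)\leq Cg^{12}a^{-16}$. Hence $\|\Sigma\|_{15}\leq Cg^{3/4}$.

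Take $g=\lceil h^{-8/15}\rceil$. By H\"older's inequality and Lemma \ref{lem1}, for every $j$,
\begin{equation}\label{nearfar}
E\big(|\Sigma|\1_{\{U_j\in I\}}\big)\leq Cg^{3/4}h^{14/15}\leq Ch^{0.53},\qquad\sum_{k\geq g}\theta_k\leq Ch^{0.53}.
\end{equation}
In $\Cov(\1_{\{U_j\in I\}},S_\ell)$, use the first bound for the indices within distance $g$ of $j$ and the second for the others. Summing over $j$ bounds the variance.

Next, cut $A_\ell$ into at most $1+\ell/g$ sums $\Sigma$ as above. For each of them, let $S'$ be the part of $S_\ell$ whose indices lie within distance $g$ of those of $\Sigma$. By \eqref{nearfar} and Lemma \ref{A2},
\[
|\Cov(\Sigma,e^{\ii vS_\ell})|\leq|v|E(|\Sigma|S')+|\Cov(\Sigma,e^{\ii v(S_\ell-S')})|\leq C|v|gh^{0.53}.
\]
Adding these bounds completes the proof. \qed

\medskip
Fix $M\geq1$ and put
\[
\W_n=[p-Mn^{-1/2},p+Mn^{-1/2}],\qquad\Delta_n(t)=n\big(E_n(t)-t-E_n(p)+p\big).
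\]
Thus $\Delta_n(t)=\pm(S_n-n|I|)$, where $I$ has endpoints $p$ and $t$. The next lemma makes $\Delta_n(t)$ nearly independent of $A_n$, even when $A_n$ is observed on the scale $n^{1/4}$.

\begin{lemma}\label{lem3}
Let $\eta=10^{-3}$, $V=n^{-1/4+\eta}$ and $u_0=n^{-1/2+3\eta}$. Uniformly in $I\subset\W_n$ and $|v|\leq V$,
\begin{gather}
\int_{u_0\leq|u|\leq V}|\chi_n(u,v)|\,du=O(n^{-1/2-\eta/2}),\qquad\int_{|u|\leq V}|\chi_n(u,0)|\,du=O(n^{-1/2}),\label{dec1}\\
\sup_{|u|\leq u_0}|\chi_n(u,v)-\chi_n(u,0)\chi_n(0,v)|=O(n^{-10\eta}).\label{dec2}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} For $u_0\leq|u|\leq V$ take $\ell=\lfloor\min(u^{-2},\sqrt n/\log n)\rfloor$. Then $\ell\to\infty$ and $P(S_\ell\neq0)\to0$, uniformly. With primes denoting an independent copy,
\[
1-|\chi_\ell(u,v)|^2\geq cu^2\ell\,P\big(S_\ell=S_\ell'=0,\ \sqrt\ell\leq|A_\ell-A_\ell'|\leq2\sqrt\ell\big)\geq cu^2\ell.
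\]
By \eqref{iterate},
\[
|\chi_n(u,v)|\leq e^{-cnu^2}+CV^2\big(1+u^{-2}n^{-1/2}\big)\log^3n.
\]
Integration gives the first part of \eqref{dec1}. If $v=0$ and $n^{-1/2}\leq|u|\leq V$, the condition on $S_\ell$ is not needed and we may take $\ell=\lfloor u^{-2}\rfloor$. Then $|\chi_n(u,0)|\leq e^{-cnu^2}+CV^2\log^2n$, which gives the second part.

For \eqref{dec2}, cut $\{1,\ldots,n\}$ into $O(n^{2/5})$ blocks of lengths $\ell\leq n^{3/5}$. By \eqref{split}, each of the three characteristic functions equals the corresponding product over the blocks, up to $O(n^{2/5}V^2\log^2n)$. In one block, expand $e^{\ii uA_\ell}$ to first order. Lemma \ref{lem2} and the bound $\|e^{\ii vS_\ell}-1\|_3^3\leq4|v|\ell|I|$ give
\begin{align*}
|\Cov(e^{\ii uA_\ell},e^{\ii vS_\ell})|&\leq|u|\,|\Cov(A_\ell,e^{\ii vS_\ell})|+u^2\|A_\ell\|_3^2\,\|e^{\ii vS_\ell}-1\|_3\\
&\leq Cn^{3/5}\big(u_0Vn^{-0.265}+u_0^2(Vn^{1/10})^{1/3}\big).
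\end{align*}
The sum of these errors over the blocks is $O(n^{-0.011})$. \qed

\begin{lemma}\label{lem4}
We have $\displaystyle\lim_{\eps\downarrow0}\limsup_{n\to\infty}\sqrt n\int_{\W_n}P\big(|\Delta_n(t)|\leq\eps n^{1/4}\big)\,dt=0$.
\end{lemma}

\noindent\textbf{Proof.} Fix $\eps>0$, and $\delta\in(0,1)$ such that $2M/\delta$ is an integer. Consider $I=(t,t+h]\subset\W_n$ with $\delta^2\leq h\sqrt n\leq\delta$, and let $\ell_0=\lfloor1/(6h)\rfloor$. Call $I$ \emph{good} if
\[
\Gamma:=\ell_0\sum_{k>\ell_0}\ \sum_{s,s'\in\{t,t+h\}}H_k(s,s')\leq\frac1{100}.
\]
For fixed $h$, Lemma \ref{lem1}(ii) gives $\int_{\W_n}\Gamma\,dt\leq C|\W_n|^{1/3}h^{2/3}$. So the $t$ for which $I$ is not good have measure at most $C\delta^{2/3}|\W_n|$.

Let $I$ be good. Put $K=h^{-0.24}$, $J=\lceil h^{-0.005}\rceil$ and $\ell=J\ell_0$. Write $S_\ell=S^{(1)}+\cdots+S^{(J)}$ as a sum over consecutive blocks of length $\ell_0$, and let $\zeta_j=\min(S^{(j)},K)$. By Lemma \ref{lem2}, $\|S^{(1)}\|_2=o(K)$. Since $S^{(1)}$ is an integer,
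\[
\ell_0h=ES^{(1)}\leq E\zeta_1^2+\|S^{(1)}\|_2\|\zeta_1\|_2/K.
\]
Hence $E\zeta_1^2\geq1/8$ for large $n$. Also $(E\zeta_1)^2\leq P(\zeta_1\neq0)E\zeta_1^2\leq E\zeta_1^2/6$. We use $\Cov(\zeta_j,\zeta_{j+1})\geq-(E\zeta_1)^2$ for adjacent blocks and Lemma \ref{A2} for the others. For $\tilde S=\sum_j\zeta_j$ this gives
\[
\Var\tilde S\geq J\big(E\zeta_1^2-3(E\zeta_1)^2-2\Gamma\big)\geq J/25.
\]

Let $v_0=n^{-1/4}/\eps$ and $0\leq a\leq K$. Either $S_\ell=\tilde S$ or $S_\ell\geq\tilde S\geq K$, so $|S_\ell-a|\geq|\tilde S-a|$. As $\tilde S\leq JK$ and $ES_\ell^2\leq(JK)^2$,
\[
E\big((S_\ell-a)^2\1_{\{S_\ell\leq1/v_0\}}\big)\geq J/25-(JK)^4v_0^2=J/25-o(1).
\]
Take for $a$ an independent copy of $S_\ell$, which is at most $K\leq1/v_0$ with probability tending to one. We obtain $1-|\chi_\ell(0,v)|^2\geq cv^2J$ for $|v|\leq v_0$. Then \eqref{iterate} gives $|\chi_n(0,v)|\leq e^{-cv^2nh}+o(1)$ on this range. By Lemma \ref{A5}(i), uniformly over good $I$,
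\begin{equation}\label{anti}
P\big(|S_n-nh|\leq2\eps n^{1/4}\big)\leq C\eps/\delta+o(1).
\end{equation}

Let $G_t=\{|\Delta_n(t)|\leq\eps n^{1/4}\}$. The event in \eqref{anti} contains $G_t\cap G_{t+h}$. Cut $\W_n$ into intervals of length $\delta n^{-1/2}$, choose one at random, and choose $t,t'$ independently and uniformly in it. The interval between $t$ and $t'$ is too short or not good with probability at most $2\delta+C\delta^{2/3}$. By Jensen's inequality,
\[
\Big(\frac1{|\W_n|}\int_{\W_n}P(G_t)\,dt\Big)^2\leq E_{t,t'}P(G_t\cap G_{t'})\leq2\delta+C\delta^{2/3}+C\eps/\delta+o(1).
\]
Let $n\to\infty$, then $\eps\to0$, then $\delta\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}.} The sample quantile of the $U_i$ is $\tilde\xi_n=F(\xi_{n,p})$. Since $\sum\theta_k<\infty$, Chebyshev's inequality gives $\tilde\xi_n-p=O_P(n^{-1/2})$. Put $y(t)=n(t-p)+A_n$. By (A.1) and Taylor's formula, $nf(\xi_p)R_n=y(\tilde\xi_n)+O_P(1)$. It is therefore enough to bound $P(|y(\tilde\xi_n)|\leq w)$ for $w=\eps n^{1/4}$.

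We start from the identity
\begin{equation}\label{identity}
nE_n(t)-np=y(t)+\Delta_n(t).
\end{equation}
If $w<y(t)<2w$ and $\Delta_n(t)<-2w$ for some $t$, then $\tilde\xi_n>t$, and so $y(\tilde\xi_n)>w$. The symmetric conditions give $y(\tilde\xi_n)<-w$. Choose a smooth probability density $\psi$ supported in $(1,2)$ and a smooth $\varphi$ with $\1_{[3,\infty)}\leq\varphi\leq\1_{(2,\infty)}$. Then
\begin{equation}\label{test}
P\big(\pm y(\tilde\xi_n)>w\big)\geq\int_{\W_n}E\Big[\frac nw\,\psi\Big(\frac{\pm y(t)}w\Big)\varphi\Big(\frac{\mp\Delta_n(t)}w\Big)\Big]dt.
\end{equation}

Write both factors as Fourier integrals. The first is $\frac n{2\pi}\int\hat\psi(\pm wu)e^{\ii uy(t)}du$. For the second, as $|\Delta_n|\leq n$, we may replace $\varphi(z/w)$ by $\varphi(z/w)-\varphi((z-n)/w)$. The Fourier transform of this function is bounded by $C\min(n,|v|^{-1})|\widehat{\varphi'}(wv)|$, whose integral is $O(\log n)$. Frequencies beyond $V$ contribute $o(1)$, because $wV=\eps n^\eta$ and both $\hat\psi$ and $\widehat{\varphi'}$ decrease rapidly. By Lemma \ref{lem3}, the expectation in \eqref{test} equals
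\[
g_\pm(t)\,E\varphi(\mp\Delta_n(t)/w)+o(\sqrt n),\qquad\text{where }g_\pm(t)=\frac nwE\psi(\pm y(t)/w),
\]
uniformly on $\W_n$. From \eqref{dec1} we get $g_\pm\leq C\sqrt n$. Since $|\hat\psi(wu)-\hat\psi(-wu)|\leq Cwu_0\to0$ for $|u|\leq u_0$, we also get $g_+-g_-=o(\sqrt n)$. Finally, for large $n$,
\[
\int_{\W_n}g_+(t)\,dt\geq P(|A_n|\leq M\sqrt n-2w)\geq1-C/M^2,
\]
with $C$ independent of $M$. Adding the two cases of \eqref{test} gives
\[
P\big(|y(\tilde\xi_n)|\leq w\big)\leq\frac C{M^2}+C\sqrt n\int_{\W_n}P(|\Delta_n(t)|\leq3w)\,dt+o(1).
\]
The theorem follows from Lemma \ref{lem4} on letting $n\to\infty$, $\eps\to0$ and $M\to\infty$, in this order. \qed

\bigskip
Theorems \ref{thm2} and \ref{thm3} come from one construction, for which the notation starts afresh. We begin with independent signs and modify them in stages. Stage $m$ inserts about one value of size $2^{-m}$ in every $2^m$ consecutive sites, following a low-discrepancy pattern. This creates negative correlations, which we offset by a small common random tilt. At the end we transform the marginal to the uniform law, sending $0$ to $p$.

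\medskip
\noindent\textbf{Parameters.} The stages are indexed by $m\geq m_0$, with $m_0$ large. We usually omit the index $m$. Put
\[
L=2^m,\qquad d=2^{-m},\qquad T=\lceil L^\beta\rceil,\qquad\kappa=m^2,\qquad\Lambda=2\kappa(4\kappa+3).
\]
In the \emph{global case}, used for Theorem \ref{thm3}, let $\pi=D=1$ and $N=L$. In the \emph{local case}, used for Theorem \ref{thm2}, let
\[
\pi=d^{\,3-2\beta},\qquad D=\pi^{1/\beta},\qquad N=\big\lceil\pi L+\kappa\sqrt{\pi L}\,\big\rceil.
\]
In both cases $2d<D$, $\Lambda<N$ and $\pi/N\leq d$. The hypotheses of Theorem \ref{thm2} imply $\beta^2+\beta<3$. In the local case we therefore have
\begin{equation}\label{local}
\pi\leq D\leq d^{\,\beta-1},\qquad1-\frac{\pi L}N\leq C\kappa d^{\,\beta-1},\qquad P\big(\mathrm{Bin}(L,\pi)\geq N\big)\leq e^{-\kappa^2/3},
\end{equation}
the last by Chernoff's bound.

\medskip
\noindent\textbf{One tile.} A \emph{tile} is a set $B$ of $L$ consecutive integers, called sites. Given input values $x_i\in[-1,1]$, we consider three random operations.
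\begin{enumerate}
\item \emph{Selection.} In the global case every site is selected and has value $z_i=x_i$. In the local case sites are selected independently with probability $\pi$, and an unselected site has value $z_i=x_i$. A selected site has value $z_i=D\sgn x_i$ if $|x_i|\geq D$, and $z_i=\pm D$ by a fair coin if $|x_i|<D$. In the local case we call the sites with $|x_i|<D$ \emph{inner}. In the global case no site is inner.
\item \emph{Insertion of a value $v\in(-D,D)$.} Mark each of $1,\ldots,N$ independently with probability $\kappa/N$, and choose $\iota$ uniformly among the marked numbers, if there are any. Thus $P(\iota=j)=\tau/N$ for some $\tau\in[1-e^{-\kappa},1]$. The $\iota$th selected site of $B$, if it exists, is the \emph{candidate}; in the local case we also require $\iota<N$. The candidate receives the value $v$ unless it is inner.
\item \emph{Resetting with parameter $\lambda\in[0,\Lambda]$.} Each selected site is independently reset to $D$ with probability $\lambda/N$, reset to $-D$ with probability $(\Lambda-\lambda)/N$, and otherwise left as it is.
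\end{enumerate}
For $1\leq k\leq4\kappa+3$, let $\nu_k(x_i)$ be the law of one site after operations 1 and 3 with $\lambda=2\kappa k$.

For $2\leq k\leq4\kappa$, define a law $\mu_{k,v}(x)$ on $[-1,1]^B$ as follows. Draw $\Theta$ with the logistic distribution function $\Phi(s)=(1+e^{-s/3})^{-1}$. Apply operation 1, then operation 2 if $|\Theta|<\kappa$, and then operation 3 with
\[
\lambda=2\kappa k+\max(-\kappa,\min(\Theta,\kappa)).
\]
We write $\preceq$ for the usual stochastic order.

\begin{lemma}\label{lem5}
(i) $\nu_k(x_i)$ is stochastically nondecreasing in $k$ and $x_i$, and $\mu_{k,v}(x)$ is stochastically nondecreasing in $x$.

(ii) $\bigotimes_{i\in B}\nu_{k-1}(x_i)\preceq\mu_{k,v}(x)\preceq\bigotimes_{i\in B}\nu_{k+1}(x_i)$.

(iii) Under $\mu_{k,v}(x)$, $\Cov(f_1,f_2)\geq-6e^{-\kappa^2/3}$ for all nondecreasing $[0,1]$-valued $f_1,f_2$.
\end{lemma}

\noindent\textbf{Proof.} (i) Only the claim about $\mu_{k,v}$ in the local case needs an argument. Raise one input $x_i$. Condition on $\Theta$, on the selected set, and on which site other than $i$, if any, is the candidate. Then coordinate $i$ is independent of the others, whose law does not involve $x_i$. We may assume that $i$ is selected. The conditional probability that $i$ is the candidate is at most $1/2$, because $\iota=N$ produces no candidate. So, before resetting, its value is
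\begin{itemize}
\item $-D$ with probability at least $1/2$ and otherwise $v$, if $x_i\leq-D$;
\item $-D$ or $D$ with probability $1/2$ each, if $|x_i|<D$;
\item $D$ with probability at least $1/2$ and otherwise $v$, if $x_i\geq D$.
\end{itemize}
These three laws increase stochastically, and resetting preserves the order.

(ii) Fix $\Theta$ and the outcome of operation 1. Give the $j$th selected site the mark of $j$, using fresh independent marks where none were drawn. A candidate is always marked. Now omit operation 2, and after operation 3 set every marked site to $D$. This can only raise the configuration. The selected sites become independent. Each is forced to $D$ with probability at most $(\lambda+\kappa)/N$, is forced to $-D$ with probability at least $(\Lambda-\lambda-\kappa)/N$, and otherwise has value $z_i$. As $\lambda+\kappa\leq2\kappa(k+1)$, the upper bound follows. The lower bound is symmetric.

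(iii) Let $S$ be the set of selected sites that are not inner. Let $\mu^*$ be the law obtained if inner sites are skipped when the selected sites are counted in operation 2. In the global case $\mu^*=\mu_{k,v}(x)$. In the local case the two laws agree given any selection of fewer than $N$ sites. By \eqref{local}, the two covariances then differ by at most $3e^{-\kappa^2/3}$. From now on we work under $\mu^*$.

We first fix $S$ and show that the conditional covariance is nonnegative. Let $\phi_j(\theta)$ be the mean of $f_j$ given $\Theta=\theta$ when nothing is inserted. Let $\phi_j(\Theta)+a_j$ be its mean given $\Theta$ and the site of insertion, so that $a_j=0$ when there is none. Given these data the coordinates are independent. Hence
\[
\Cov(f_1,f_2\mid S)\geq\Cov\big(\phi_1(\Theta)+a_1,\ \phi_2(\Theta)+a_2\big).
\]
If $v$ is inserted at $i$, both $a_1$ and $a_2$ have the sign of the nonrandom number $v-z_i$. Therefore $a_1a_2\geq0$.

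Let $\nabla_{ij}(\theta)$ be the mean increase of $f_j$, without insertion, when coordinate $i$ is moved from $-D$ to $D$. Insertion at $i$ gives $|a_j|\leq\nabla_{ij}(\Theta)$. For $|\theta|<\kappa$, differentiating the product measure gives $\phi_j'(\theta)\geq N^{-1}\sum_{i\in S}\nabla_{ij}(\theta)$. Thus
\[
|E(a_j\mid\Theta=\theta)|\leq\phi_j'(\theta).
\]
For $|\theta|>\kappa$ both sides vanish.

Put $K(s,t)=\Phi(s\wedge t)(1-\Phi(s\vee t))$, so that
\[
Q:=\Cov(\phi_1(\Theta),\phi_2(\Theta))=\iint K(s,t)\phi_1'(s)\phi_2'(t)\,ds\,dt.
\]
Since $\Phi'=\Phi(1-\Phi)/3$, we have
\[
|\1_{\{t>s\}}-1+\Phi(s)|\,\Phi'(t)\leq K(s,t)/3,\qquad\Phi'(s)\Phi'(t)\leq K(s,t)/9.
\]
It follows that $|\Cov(\phi_1(\Theta),a_2)|$ and $|\Cov(a_1,\phi_2(\Theta))|$ are at most $Q/3$, and that $|Ea_1Ea_2|\leq Q/9$. Hence $\Cov(f_1,f_2\mid S)\geq(1-\frac23-\frac19)Q\geq0$. This settles the global case, where $S=B$.

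In the local case it remains to treat $F_j(S)=E(f_j\mid S)$. Say that $S$ increases when a site with $x_i\leq-D$ is added or a site with $x_i\geq D$ is removed. While $|S|<N$, every site of $S$ is the candidate with the same probability, whatever $S$ is. So such a move leaves the joint law of the other coordinates unchanged. It raises coordinate $i$, because a selected site ends in $[-D,D]$. Two comparable sets of size less than $N$ are joined by such moves within this range: make the removals first. Therefore $F_j$ agrees on $\{|S|<N\}$ with the nondecreasing function
\[
S\mapsto\max\{F_j(S'):S'\text{ below }S,\ |S'|<N\},\qquad\max\emptyset=0.
\]
The selections are independent, so Lemma \ref{A1} and \eqref{local} give $\Cov(F_1,F_2)\geq-3e^{-\kappa^2/3}$. \qed

\medskip
\noindent\textbf{One stage.} For $j=\sum_{r\geq0}j_r2^r$ in binary, let $e_j=\sum_rj_r2^{-r-1}$ be the van der Corput sequence. Put $v_j=2d(e_j-1)$ for even $j$ and $v_j=2de_j$ for odd $j$. Then $d\leq|v_j|\leq2d$, and $v_j$ is an increasing function of $e_j$. Stage $m$ transforms an input $x\in[-1,1]^{\mathbb Z}$ in three steps.

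(a) Declare each integer an \emph{anchor}, independently, with probability $\kappa/T$. Let $\A_i$ be the set of anchors in $(i-T,i]$. A tile $B=[t+jL,t+(j+1)L)$ with $j\geq0$ is \emph{active, with index $j$}, if $\A_i$ is the same for all $i\in B$, has at most $2\kappa$ elements, and has largest element $t$. Active tiles are disjoint. The \emph{level} of site $i$ is
\[
k_i=2\min(|\A_i|,2\kappa+1)+\1_{\{i\text{ is in no active tile}\}}.
\]

(b) On each active tile, of level $k$ and index $j$, draw $(Z_i)$ from $\mu_{k,v_j}(x)$. At each remaining site draw $Z_i$ from $\nu_{k_i}(x_i)$. All these draws are independent.

(c) Draw independent \emph{shocks} $s_t\in\{-1,0,1\}$ with $P(s_t=1)=P(s_t=-1)=e^{-\kappa}$. The output at $i$ is the last nonzero term of $s_{i-L+1},\ldots,s_i$, or $Z_i$ if there is none.

The stage commutes with shifts. Given $x$, its output is $3T$-dependent, and the law of the output at $i$ depends on $x_i$ only.

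\begin{lemma}\label{lem6}
If the input of a stage is associated and independent of the randomness of that stage, then the output is associated.
\end{lemma}

\noindent\textbf{Proof.} By the conditional covariance formula it suffices to prove two facts. Given $x$ and the anchors, the output is associated, and its law is stochastically nondecreasing in $x$ and in the set of anchors.

For the first fact, let $B=[t,t+L)$ be active. Define a vector in $[-1,1]^{L+1}$ as $((Z_i)_{i\in B},0)$ if $s_t=0$, and as $(s_t,\ldots,s_t)$ otherwise. Let $f_1,f_2$ be nonconstant nondecreasing $\{0,1\}$-valued functions on this cube. Their covariance is $P_{11}P_{00}-P_{10}P_{01}$, where $P_{ab}=P(f_1=a,f_2=b)$. The shock contributes $e^{-\kappa}$ to each of $P_{11}$ and $P_{00}$. By Lemma \ref{lem5}(iii), the covariance is at least $e^{-2\kappa}-6e^{-\kappa^2/3}\geq0$. So the vector is associated. The output is a nondecreasing function of these independent vectors, the remaining $Z_i$ and the remaining shocks. Lemma \ref{A1} gives the first fact.

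Monotonicity in $x$ follows from Lemma \ref{lem5}(i). Now add one anchor $s$, and denote the new objects by primes. On a tile that is active after the addition, $s$ belongs to all of the sets $\A_i'$ or to none. If it belongs to none, the tile was already active, with the same level and index.

Consider a site $i$ outside these unchanged tiles. If it is now in no active tile, then $k_i'$ is odd and $k_i'\geq k_i$. If it is now in an active tile, then $k_i'=2|\A_i|+2$ and $k_i\leq k_i'-1$. In both cases there is an odd $k_i''$ with $k_i\leq k_i''\leq k_i'$. Active tiles have even levels. By Lemma \ref{lem5}(i) and (ii), the law of $Z$ on these sites is therefore below $\bigotimes_i\nu_{k_i''}(x_i)$ before the addition and above it afterwards. Each finite set of outputs involves only finitely many anchors, so the second fact follows. \qed

\medskip
\noindent\textbf{The sequence.} Let $Y_i^{m_0-1}$, $i\in\mathbb Z$, be independent, equal to $-1$ with probability $p_0$ and to $1$ otherwise. Obtain $Y^m$ from $Y^{m-1}$ by stage $m$. Whatever its input, stage $m$ changes a given site with probability at most $C2^{-m/3}$. So $Y_i^m$ is almost surely constant for large $m$, with a nonzero limit $Y_i$. The probability $P(Y_0<0)$ is affine in $p_0$ and within $C2^{-m_0/3}$ of $p_0$. We choose $p_0$ so that it equals $p$.

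Let $G$ be the distribution function of $Y_0$. With fresh independent variables $V_i$, uniform on $[0,1]$, put
\[
X_i=(1-V_i)\,G(Y_i-)+V_i\,G(Y_i).
\]
This sequence is strictly stationary with uniform marginal. It is associated by Lemmas \ref{lem6} and \ref{A1}.

For a bounded function $\psi$, let $\psi_m(a)$ be the mean of $\psi(Y_0)$ when site $0$ has value $a$ after stage $m$. Then $\psi_m(Y_i^m)$ is the conditional expectation of $\psi(Y_i)$ given the stages up to $m$. By Lemma \ref{lem5}(i), $\psi_m$ is nondecreasing whenever $\psi$ is.

We need three facts about the marginal. First, let $y<1$. Whatever the present value of a site, the probability that later stages give it a new value in $[-y,y]$ is at most
\begin{equation}\label{enter}
\sum_{m:\,d_m\leq y}d_m+\sum_{m:\,D_m\leq y}\pi_m\leq Cy.
\end{equation}
In particular $P(|Y_0|\leq y)\leq Cy$. The other two facts are that, for small $y$,
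\begin{equation}\label{marginal}
P(0<\pm Y_0\leq y)\geq cy,\qquad\max_{|a|\leq y}P(Y_0=a)\leq Cy^\beta\log^2(1/y).
\end{equation}

For the lower bound, take the stage with $2d\leq y<4d$. The gaps between anchors are geometric with mean $T/\kappa$, and $\kappa L/T\to0$. Also $P(1\leq|\A_0|\leq2\kappa)\geq1-2e^{-\kappa/3}$. So site $0$ lies in an active tile whose index has a given parity with probability tending to $1/2$. By \eqref{local} and \eqref{enter}, it then receives the inserted value and keeps it with probability $(1-o(1))d$.

For the bound on atoms, note that the $v_j$ of all stages are distinct. To receive $v_j$, site $0$ needs an anchor in a given interval of length $L$ and must then be the candidate. This has probability at most $\kappa/T$. In the local case, operations 1 and 3 give it one of the values $\pm D$ with probability $\pi=D^\beta$. This proves \eqref{marginal}.

\begin{lemma}\label{lem7}
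The sequence $(X_i)$ satisfies (A.2).
\end{lemma}

\noindent\textbf{Proof.} Let $\psi$ be nondecreasing with values in $[0,1]$, and let $k\geq1$. By the orthogonality of martingale increments,
\[
\Cov(\psi(Y_0),\psi(Y_k))=\sum_{m:\,3T_m\geq k}E\Cov\big(\psi_m(Y_0^m),\psi_m(Y_k^m)\mid Y^{m-1}\big).
\]
With $\omega=\psi_m(D)-\psi_m(-D)$, we claim that
\begin{equation}\label{stagecov}
\Cov\big(\psi_m(Y_0^m),\psi_m(Y_k^m)\mid Y^{m-1}\big)\leq C(\Lambda d\omega)^2+CLe^{-\kappa}.
\end{equation}
Replacing $Y^m$ by $Z$ costs $CLe^{-\kappa}$. Condition further on the anchors and the variables $\Theta$. Let $Z^0$ be the configuration obtained by omitting operation 2, and put $\zeta_i=\psi_m(Z_i)-\psi_m(Z_i^0)$. The $Z_i^0$ are conditionally independent, and $E|\zeta_i|\leq d\omega$. The conditional mean of $\psi_m(Z_i^0)$ varies with the conditioning by at most $\pi\Lambda\omega/N\leq\Lambda d\omega$. So the conditional means of the $\psi_m(Z_i)$ contribute at most $C(\Lambda d\omega)^2$ to the covariance.

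The conditional covariance vanishes unless $0$ and $k$ lie in one active tile with $|\Theta|<\kappa$. In that case $\zeta_0\zeta_k=0$, so $|\Cov(\zeta_0,\zeta_k)|\leq(d\omega)^2$. Given the randomness of operations 1 and 3, each selected site is the candidate with probability exactly $\tau/N$, except on the rare event in \eqref{local}. Hence $\Cov(\zeta_0,\psi_m(Z_k^0))$ and $\Cov(\zeta_k,\psi_m(Z_0^0))$ are $O(e^{-\kappa^2/3})$. This proves \eqref{stagecov}.

Now take $\psi(a)=(G(a-)+G(a))/2$, for which $\Cov(X_0,X_k)=\Cov(\psi(Y_0),\psi(Y_k))$. A value in $[-D,D]$ stays there at all later stages unless a shock occurs. The oscillation of $\psi$ on $[-D,D]$ is at most $P(|Y_0|\leq D)\leq CD$. Thus $\omega\leq CD$, and \eqref{stagecov} is at most $Cm^8(dD)^2\leq Cm^8T^{-b'}$. Here $b'=(6-2\beta)/\beta^2$ in the local case and $b'=2/\beta$ in the global case. In each case the upper bound assumed on $\beta$ says exactly that $b'>b$. Summing over $m$ gives (A.2). \qed

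\begin{lemma}\label{lem8}
Let $n\geq2$ and $n^{-1/2}\leq y\leq1$. Let $\psi:[-1,1]\to[0,1]$ vanish outside $[-y,y]$ and be a difference of two nondecreasing $[0,1]$-valued functions. Then, for every $q\geq2$,
\[
\Big\|\sum_{i=1}^n\big(\psi(Y_i)-E\psi(Y_i)\big)\Big\|_q\leq C_q(\log n)^C\sqrt{ny^\beta}.
\]
\end{lemma}

\noindent\textbf{Proof.} We write $\lesssim$ for an inequality up to a factor $C_q(\log n)^C$. Note that $ny^\beta\geq1$. Each $\psi_m$ has total variation at most $2$, and \eqref{enter} gives $0\leq\psi_m\leq\1_{[-y,y]}+Cy$.

Decompose the sum along the martingale. The initial independent signs contribute at most $C_qy\sqrt n$. The stages beyond $3q\log_2n$ together contribute $O(1)$. It remains to show, for each $m\leq3q\log_2n$, that
\[
M_m=\sum_{i=1}^n\big(\psi_m(Y_i^m)-\psi_{m-1}(Y_i^{m-1})\big)\quad\text{satisfies}\quad\|M_m\|_q\lesssim\sqrt{ny^\beta}.
\]

Condition on $x=Y^{m-1}$. Cut $\{1,\ldots,n\}$ into windows $W$ of length $w=\min(n,3T)$, the last one possibly shorter. Alternate windows are independent. By Lemma \ref{A5}(ii), $\|M_m\|_q$ is at most $C_q\sqrt{n/w}$ times the largest $L^q$ norm of a centered window sum. Shocks change that norm by at most $2w(2Le^{-\kappa})^{1/q}\leq C_q$, so we may work with $Z$. Write
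\[
\sum_{i\in W}\psi_m(Z_i)=\Sigma_0+\Sigma_1+\Sigma_2.
\]
Here $\Sigma_0=\sum_{i\in W}\psi_m(z_i)$ is the sum after selection, and its terms are independent. The term $\Sigma_2$ is the sum of $\psi_m(v)$ over the values $v$ inserted in $W$ and not reset. The rest, $\Sigma_1$, involves only candidates and reset sites.

A given site is a candidate or is reset with probability at most $(\Lambda+1)d$. The events of being reset are independent. Given the anchors, the candidates of different tiles are independent. So Lemma \ref{A5}(iii) applies to weighted counts of either kind. Put $\pi'=\pi$ in the local case and $\pi'=0$ in the global case.

\emph{Case 1: $d>y$ or $D\leq y$.} Suppose that $\psi_m\leq a$ at all values that can occur up to stage $m$. By Lemma \ref{A5}(iii), the centered window sum has norm $\lesssim a(1+\sqrt{\pi'w}+dw)$. Each of $1/T$, $\pi'$ and $d^2T$ is at most $2D^\beta$. Hence
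\[
\|M_m\|_q\lesssim a\big(1+\sqrt{nD^\beta}\big).
\]
If $D\leq y$, take $a=1$. If $d>y$, no value in $[-y,y]$ has occurred yet, and we take $a=Cy$. Both choices give the required bound.

\emph{Case 2: $d\leq y<D$.} An input of modulus less than $D$ must have been inserted at an earlier stage $m'$. That stage inserts at most $d_{m'}w+2$ values in $W$, all of modulus at least $d_{m'}$. So $W$ contains at most $2yw+2m$ sites with $|x_i|\leq y$, and at most $2Dw+2m$ inner sites. In particular $\sum_{i\in W}\psi_m(x_i)\lesssim1+yw$. Also $\psi_m(\pm D)\leq Cy$. Lemma \ref{A5}(iii) now gives
\[
\|\Sigma_0-E\Sigma_0\|_q\lesssim1+\sqrt{\pi'yw},\qquad\|\Sigma_1\|_q\lesssim1+dyw.
\]

Let $\Sigma^*$ be the sum of $\psi_m(v_j)$ over the active tiles contained in $W$, where $j$ is the index of the tile. Say that such a tile \emph{fails} if its value is not inserted or is reset. Then $|\Sigma_2-\Sigma^*|$ is at most $2$ plus the number of failures. Given the anchors, tiles fail independently, each with probability at most
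\[
Ce^{-\kappa/3}+\Big(1-\frac{\pi L}N\Big)+\frac\Lambda N+d\cdot\#\{\text{inner sites of the tile}\}.
\]
There are at most $3T/L\leq6d^{\,1-\beta}$ tiles in $W$. By \eqref{local} and $N\geq L^{\beta-1}$, these probabilities have sum $\lesssim1$. Hence $\|\Sigma_2-\Sigma^*\|_q\lesssim1$.

Let $H$ be the number of anchors in $\bigcup_{i\in W}\A_i$, so that $\|H\|_q\lesssim1$. The window splits into at most $2H+1$ intervals on which $\A_i$ is constant. Except with probability $2we^{-\kappa/3}$, we have $1\leq|\A_i|\leq2\kappa$ throughout $W$. In each interval, the active tiles then have consecutive indices and cover all but fewer than $2L$ sites. By Lemma \ref{A6}, $\Sigma^*$ is then within $Cm(H+1)$ of a nonrandom number. The exceptional event contributes at most $C_q$ to the norm. Thus $\|\Sigma_2-E\Sigma_2\|_q\lesssim1$.

Combining the three bounds,
\[
\|M_m\|_q\lesssim1+\sqrt{n\,(T^{-1}+\pi'y+d^2Ty^2)}\lesssim\sqrt{ny^\beta},
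\]
because $T^{-1}\leq d^\beta\leq y^\beta$, $\pi'\leq d^{\,\beta-1}\leq y^{\beta-1}$ and $d^2T\leq2$. \qed

\medskip
\noindent\textbf{Proof of Theorems \ref{thm2} and \ref{thm3}.} In view of Lemma \ref{lem7}, only \eqref{rate} remains. Here $U_i=X_i$, and we use $A_n$ and $\Delta_n$ as in the proof of Theorem \ref{thm1}. The events $\{X_i\leq p\}$ and $\{Y_i<0\}$ agree almost surely. So Lemma \ref{lem8} with $y=1$ gives $\|A_n\|_q\lesssim\sqrt n$.

Fix a small $\eps>0$, and let $0<|t-p|\leq2n^{-1/2+\eps}$. By \eqref{marginal}, the point $a=\inf\{x:G(x)\geq t\}$ satisfies $|a|\leq y:=Cn^{-1/2+\eps}$ for large $n$. Given $Y$, the probability that $X_i$ lies between $p$ and $t$ is $\psi(Y_i)$. Here $\psi$ equals $1$ strictly between $0$ and $a$, takes a value in $[0,1]$ at $a$, and vanishes elsewhere. Lemma \ref{lem8} applies to this $\psi$.

Given $Y$, the difference between the number of such $X_i$, $i\leq n$, and $\sum_{i\leq n}\psi(Y_i)$ is a sum of $\#\{i\leq n:Y_i=a\}$ independent, bounded, centered variables. By \eqref{marginal} and Lemma \ref{lem8} applied to $\1_{\{a\}}$, the number of terms has $L^q$ norm $\lesssim ny^\beta$. Therefore, for every $q\geq2$,
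\[
\|\Delta_n(t)\|_q\lesssim\sqrt{ny^\beta}\lesssim n^{1/2-\beta/4+\eps}.
\]

Put $\rho_n=n^{-1/2-\beta/4+2\eps}$ and $t_\pm=p-A_n/n\pm\rho_n$. These points range over a nonrandom set of at most $2n+2$ values. Take $q$ large, and use Markov's inequality, a union bound and the Borel--Cantelli lemma. Almost surely, for all large $n$, we get $|A_n|\leq n^{1/2+\eps}$ and $|\Delta_n(t_\pm)|<n\rho_n$. By \eqref{identity}, $E_n(t_-)<p<E_n(t_+)$. Hence $t_-<\xi_{n,p}\leq t_+$, and so $|R_n|\leq\rho_n$.

The range of $\beta$ is open in both theorems. Running the construction with a slightly larger $\beta$ and taking $\eps$ small gives \eqref{rate}. \qed

\appendix
\section{Appendix}

\begin{lemma}[\cite{esary}]\label{A1}
Independent random variables are associated. Association is preserved by unions of independent families, by nondecreasing maps and by limits in distribution. It is enough to check it on $\{0,1\}$-valued nondecreasing functions.
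\end{lemma}

\begin{lemma}[\cite{bulinski}, Theorem 1.5.3]\label{A2}
Let $(\zeta_i)$ be a finite associated family with finite variances. Let $f_1,f_2$ be real functions of this family, with Lipschitz constants $\mathrm{Lip}_i$ in the $i$th variable. Then
\[
|\Cov(f_1,f_2)|\leq\sum_{i,j}\mathrm{Lip}_i(f_1)\,\mathrm{Lip}_j(f_2)\,\Cov(\zeta_i,\zeta_j).
\]
For complex functions the bound holds with a factor $4$.
\end{lemma}

\begin{lemma}[\cite{birkel}, Theorem 2]\label{A3}
Let $r>2$, and let $(\zeta_i)$ be associated and centered with $|\zeta_i|\leq1$. Suppose that $\sup_j\sum_{i:|i-j|\geq k}\Cov(\zeta_i,\zeta_j)\leq C_0k^{-(r-2)/2}$ for all $k\geq1$. Then $E|\zeta_{j+1}+\cdots+\zeta_{j+n}|^r\leq Bn^{r/2}$ for all $j$ and $n$.
\end{lemma}

The constant $B$ can be taken to depend only on $r$ and $C_0$. Otherwise a concatenation of independent finite blocks would contradict the lemma, which does not assume stationarity.

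\begin{lemma}[\cite{newman}]\label{A4}
Let $(\zeta_i)$ be strictly stationary, associated and centered, with $\sigma^2=\Var\zeta_1+2\sum_{k\geq2}\Cov(\zeta_1,\zeta_k)<\infty$. Then $n^{-1/2}\sum_{i\leq n}\zeta_i$ converges in law to $N(0,\sigma^2)$.
\end{lemma}

\begin{lemma}[Esseen, Marcinkiewicz--Zygmund, Rosenthal; see \cite{petrov}]\label{A5}
Let $q\geq2$.

(i) For any random variable $S$ and any $v_0>0$, $\sup_aP(|S-a|\leq2/v_0)\leq Cv_0^{-1}\int_{-v_0}^{v_0}|Ee^{\ii vS}|\,dv$.

(ii) For independent centered $\zeta_i$, $\|\sum\zeta_i\|_q\leq C_q(\sum\|\zeta_i\|_q^2)^{1/2}$.

(iii) For independent $\zeta_i\in[0,1]$, $\|\sum(\zeta_i-E\zeta_i)\|_q\leq C_q\big(1+(\sum\Var\zeta_i)^{1/2}\big)$. In particular $\|\sum\zeta_i\|_q\leq C_q(1+\sum E\zeta_i)$.
\end{lemma}

\begin{lemma}[after \cite{corput}]\label{A6}
If $\phi$ has total variation at most $2$ on $[0,1)$, then the sum of $\phi(e_j)$ over any $J$ consecutive indices differs from $J\int_0^1\phi$ by at most $C\log(J+1)$.
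\end{lemma}

Indeed, the indices split into $O(\log(J+1))$ blocks of the form $[a2^r,(a+1)2^r)$. Each such block puts one point in every dyadic interval of length $2^{-r}$, and so contributes an error of at most $2$.

\end{document}
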